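# A short convergence proof for an inertial extragradient method for strongly pseudomonotone equilibrium problems in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong convergence theorem of Rehman, Pakkaranang, Hussain and Wairojjana for an inertial extragradient method with vanishing, non-summable step sizes. The equilibrium problem is assumed to have a solution. Its bifunction is strongly pseudomonotone, convex in the second variable, and satisfies a Lipschitz-type inequality whose first argument may lie outside the feasible set, as the original proof also requires. Our argument shows that one nonnegative quantity, which dominates the squared error, eventually contracts at every step. It covers all inertial parameters $0\le\theta_n\le\theta<1/3$, monotone or not, in place of the original bound $\theta<\sqrt5-2$, and it gives a rate of convergence.

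**Keywords:** Equilibrium problem, strongly pseudomonotone bifunction, inertial extragradient method, strong convergence, Lyapunov function.

**2020 MSC:** 47J25, 47H05, 65K15.

## 1. Introduction

Consider a real Hilbert space $\mathbb E$, a nonempty closed convex set $K\subset\mathbb E$, and a bifunction $f:\mathbb E\times\mathbb E\to\mathbb R$ vanishing on the diagonal of $K\times K$. The associated *equilibrium problem* is to

$$\text{find } x^*\in K \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in K. \tag{EP}$$

This formulation, studied by Blum and Oettli [4], includes convex minimization, variational inequalities and Nash equilibria.

A standard way to solve (EP) is Korpelevich's extragradient method [7], in the form given for bifunctions in [12]. For strongly pseudomonotone $f$, Hieu [5] used step sizes with $\lambda_n\to0$ and $\sum\lambda_n=\infty$, so that the constants of $f$ need not be known. Rehman, Pakkaranang, Hussain and Wairojjana [14] added an inertial step in the spirit of Polyak [10] (see also [13]):

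$$
\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=\arg\min\{\lambda_nf(w_n,y)+\frac12\|w_n-y\|^2:y\in K\},\\
x_{n+1}=\arg\min\{\lambda_nf(y_n,y)+\frac12\|w_n-y\|^2:y\in K\}.
\end{cases}
$$

Their main result [14, Theorem 3.5] concerns solvable, strongly pseudomonotone, Lipschitz-type problems. It states that, with these step sizes, all three sequences converge strongly to the solution if $0\le\theta_n\le\theta<\sqrt5-2$.

The proof in [14] follows the method of Alvarez and Attouch [1]. So does Hieu's proof [6] for a related algorithm with one proximal step. The method uses an energy of the form

$$\|x_n-x^*\|^2-\theta_n\|x_{n-1}-x^*\|^2+r_n\|x_n-x_{n-1}\|^2. \tag{1.1}$$

One shows in turn that this energy decreases, that the iterates are bounded, that $\sum\|x_{n+1}-x_n\|^2<\infty$, and, by a separate lemma on sequences, that $\lim\|x_n-x^*\|$ exists. A second summation shows that the limit is zero. The first step uses $\theta_n\le\theta_{n+1}$, which is assumed in [6] and used without being stated in [14, (3.14)]. For quasi-contractive operators, Maulén, Fierro and Peypouquet [9, Section 3] proceed more directly by contracting an energy similar to (1.1). They also take $\{\theta_n\}$ nondecreasing, and they recover the error from the energy through a second recursion. Attouch and Cabot [2] treat general inertial parameters in proximal methods by means of an auxiliary sequence of weights.

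In this paper we replace (1.1) by

$$V_n=\|x_n-x^*\|^2+\max\{\langle x_n-x^*,x_n-x_{n-1}\rangle,0\}+\tfrac12\|x_n-x_{n-1}\|^2 .$$

This quantity contains no parameter of the algorithm and is at least $\|x_n-x^*\|^2$. Under Assumption 1 below, with $0\le\theta_n\le\theta<1/3$ and $\lambda_n\to0$, we prove that

$$\big(1+\tfrac12\gamma\lambda_n\big)V_{n+1}\le V_n\quad\text{for all large } n,$$

where $\gamma$ is the modulus of strong pseudomonotonicity. Since $\sum\lambda_n=\infty$, the theorem follows at once. There is no boundedness step, summability step, lemma on sequences or second recursion, and neither $\{\theta_n\}$ nor $\{\lambda_n\}$ has to be monotone.

Several ingredients come from earlier work. The threshold $1/3$ goes back to [1], as does the use of positive parts, applied there to the increments of $\|x_n-x^*\|^2$. Contracting an inertial energy is the strategy of [9]. Our Lemma 3.2 treats the extragradient step as a proximal step with relative error, a viewpoint due to Solodov and Svaiter [11], and its second half adapts [6, Lemma 3.4]. The points we have not seen elsewhere are the energy $V_n$ and the choice of test point in that lemma.

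Section 2 contains the hypotheses and one elementary lemma. Section 3 states the algorithm and proves the theorem. Section 4 shows by an example that the Lipschitz-type condition cannot be imposed on $K$ alone, and Section 5 concludes.

## 2. Preliminaries

We write $EP(f,K)$ for the solution set of (EP), $P_K$ for the metric projection onto $K$, and $[s]_+=\max\{s,0\}$.

**Definition 2.1.** The bifunction $f$ is *strongly pseudomonotone on $K$* with modulus $\gamma>0$ if, for all $x,y\in K$,

$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2 .$$

Such a bifunction has at most one equilibrium point, since two solutions $x^*,\bar x$ satisfy $0\le f(\bar x,x^*)\le-\gamma\|\bar x-x^*\|^2$.

The following property of proximal points is standard (see [3]).

**Lemma 2.2.** *Let $g:K\to\mathbb R$ be convex, let $w\in\mathbb E$, and let $z$ minimize $g+\frac12\|w-\cdot\|^2$ over $K$. Then*

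$$\langle z-w,z-v\rangle\le g(v)-g(z)\quad\text{for all } v\in K.$$

*Proof.* Compare $z$ with $z+s(v-z)$ for $0<s\le1$. Minimality and convexity give

$$0\le s\big(g(v)-g(z)\big)+s\langle z-w,v-z\rangle+\tfrac{s^2}2\|v-z\|^2 .$$

Divide by $s$ and let $s\to0$. □

**Assumption 1.** The bifunction $f:\mathbb E\times\mathbb E\to\mathbb R$ has the following properties.

- **(f1)** It is strongly pseudomonotone on $K$ with modulus $\gamma$, and $f(x,x)=0$ for $x\in K$.
- **(f2)** There are $k_1,k_2>0$ such that Mastroeni's Lipschitz-type inequality [8] holds for all $x\in\mathbb E$ and $y,z\in K$:
$$f(x,z)\le f(x,y)+f(y,z)+k_1\|x-y\|^2+k_2\|y-z\|^2 .$$
- **(f3)** For each $x\in K$, the function $f(x,\cdot)$ is convex on $K$.

**Remark 2.3.** These are the hypotheses used in [14], where $EP(f,K)\neq\emptyset$ is also assumed (in Lemma 3.4). We omit subdifferentiability, which our convergence proof does not use. The Lipschitz-type condition is defined in [14] for points of $K$, but it is applied in [14, (3.4)] with $x=w_n$, which may lie outside $K$. We have stated (f2) accordingly. Example 4.1 shows that the theorem is false if $x$ is restricted to $K$.

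## 3. The algorithm and its strong convergence

**Algorithm 3.1** ([14]).

**Initialization:** Take $x_{-1},x_0\in\mathbb E$, inertial parameters $\theta_n\ge0$, and step sizes $\lambda_n>0$ with

$$(T_1):\ \lambda_n\to0,\qquad (T_2):\ \sum_{n}\lambda_n=\infty .$$

**Step 1:** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$ and find

$$y_n\in\arg\min_{y\in K}\big\{\lambda_nf(w_n,y)+\tfrac12\|w_n-y\|^2\big\}.$$

Stop if $y_n=w_n$.

**Step 2:** Find

$$x_{n+1}\in\arg\min_{y\in K}\big\{\lambda_nf(y_n,y)+\tfrac12\|w_n-y\|^2\big\},$$

increase $n$ by one, and return to Step 1.

If the algorithm stops, then $w_n\in K$, and Lemma 2.2 with $g=\lambda_nf(w_n,\cdot)$ shows that $w_n$ solves (EP). From now on we consider any infinite sequences generated by the algorithm, and we put

$$k=\max\{k_1,k_2,\gamma\}.$$

**Lemma 3.2.** *Let Assumption 1 hold and let $x^*\in EP(f,K)$. If $\lambda_n\le 1/(10k)$, then*

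$$\|x_{n+1}-y_n\|\le\|x_{n+1}-w_n\| \tag{3.1}$$

*and*

$$\langle x_{n+1}-w_n,\,x_{n+1}-x^*\rangle+\frac{\gamma\lambda_n}2\|x_{n+1}-x^*\|^2\le\frac{2k^2\lambda_n}{\gamma}\|x_{n+1}-w_n\|^2. \tag{3.2}$$

*Proof.* Write $w,y,z,\lambda$ for $w_n,y_n,x_{n+1},\lambda_n$. By Lemma 2.2,

$$\langle z-w,z-v\rangle\le\lambda\big(f(y,v)-f(y,z)\big)\quad\text{for all } v\in K. \tag{3.3}$$

The minimality of $y$ gives $\frac12\|y-w\|^2-\frac12\|z-w\|^2\le\lambda\big(f(w,z)-f(w,y)\big)$. Adding (3.3) with $v=y$ and using (f2), we get

$$
\begin{aligned}
\tfrac12\|z-y\|^2&\le\lambda\big(f(w,z)-f(w,y)-f(y,z)\big)\\
&\le\tfrac1{10}\big(\|w-y\|^2+\|z-y\|^2\big)\le\tfrac1{10}\big(2\|z-w\|^2+3\|z-y\|^2\big).
\end{aligned}
$$

This rearranges to (3.1).

Next let $t=\gamma/(2k)\in(0,\frac12]$ and $v=z+t(x^*-z)\in K$. Since $f(x^*,z)\ge0$, conditions (f3) and (f1) give $f(z,v)\le tf(z,x^*)\le-t\gamma\|z-x^*\|^2$. Hence, by (f2) and (3.1),

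$$
\begin{aligned}
f(y,v)-f(y,z)&\le f(z,v)+k\|z-y\|^2+kt^2\|z-x^*\|^2\\
&\le k\|z-w\|^2-\tfrac{t\gamma}2\|z-x^*\|^2 .
\end{aligned}
$$

Insert this in (3.3), whose left side is now $t\langle z-w,z-x^*\rangle$, and divide by $t$ to obtain (3.2). □

**Theorem 3.3.** *Let Assumption 1 hold, let $x^*\in EP(f,K)$, and suppose that $0\le\theta_n\le\theta<1/3$ for all $n$. Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ of Algorithm 3.1 converge strongly to $x^*$, and*

$$\|x_n-x^*\|^2=O\Big(\prod_{j=0}^{n-1}\big(1+\tfrac12\gamma\lambda_j\big)^{-1}\Big). \tag{3.4}$$

Since $\sqrt5-2<1/3$, this contains [14, Theorem 3.5].

*Proof.* Put

$$e_n=x_n-x^*,\qquad d_n=x_n-x_{n-1},\qquad p_n=\langle e_n,d_n\rangle,\qquad V_n=\|e_n\|^2+[p_n]_++\tfrac12\|d_n\|^2 .$$

By $(T_1)$ and $\theta<1/3$, all sufficiently large $n$ satisfy

$$\lambda_n\le\frac1{10k}\qquad\text{and}\qquad\frac\theta2+\frac{4k^2\lambda_n}\gamma\le\frac{1-\gamma\lambda_n}6. \tag{3.5}$$

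Fix such an $n$. Since $x_{n+1}-w_n=d_{n+1}-\theta_nd_n$ and $e_{n+1}=e_n+d_{n+1}$, inequality (3.2) becomes

$$
\begin{aligned}
p_{n+1}+\frac{\gamma\lambda_n}2\|e_{n+1}\|^2
&\le\theta_np_n+\theta_n\langle d_n,d_{n+1}\rangle+\frac{2k^2\lambda_n}\gamma\|d_{n+1}-\theta_nd_n\|^2\\
&\le\frac13[p_n]_++\frac{1-\gamma\lambda_n}6\big(\|d_n\|^2+\|d_{n+1}\|^2\big)=:R_n .
\end{aligned}
$$

The second line uses $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$, $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ and (3.5). As $R_n\ge0$, we also have $[p_{n+1}]_+\le R_n$. The identity $\|e_{n+1}\|^2=\|e_n\|^2+2p_{n+1}-\|d_{n+1}\|^2$ now gives

$$
\begin{aligned}
V_{n+1}&=\|e_n\|^2+2p_{n+1}+[p_{n+1}]_+-\tfrac12\|d_{n+1}\|^2\\
&\le\|e_n\|^2+3R_n-\gamma\lambda_n\|e_{n+1}\|^2-\tfrac12\|d_{n+1}\|^2\\
&\le V_n-\gamma\lambda_n\big(\|e_{n+1}\|^2+\tfrac12\|d_{n+1}\|^2\big)\\
&\le V_n-\tfrac12\gamma\lambda_nV_{n+1},
\end{aligned}
$$

where the last step uses $[p_{n+1}]_+\le\|e_{n+1}\|^2+\frac12\|d_{n+1}\|^2$.

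Thus $(1+\frac12\gamma\lambda_n)V_{n+1}\le V_n$ for all large $n$, and (3.4) follows from $\|e_n\|^2\le V_n$. By $(T_2)$,

$$\prod_{j<n}\big(1+\tfrac12\gamma\lambda_j\big)\ge\tfrac12\gamma\sum_{j<n}\lambda_j\to\infty,$$

so $x_n\to x^*$. Then $w_n=x_n+\theta_nd_n\to x^*$, and $y_n\to x^*$ by (3.1). □

**Remark 3.4.** The two choices in the proof have simple explanations.

(i) Under pure inertia, $x_{n+1}=w_n$, the quantity $\|e_n\|^2+bp_n$ changes by $\big(2\theta_n-b(1-\theta_n)\big)p_n$ plus a multiple of $\|d_n\|^2$. The term of unknown sign vanishes for $b=2\theta_n/(1-\theta_n)$, which runs through $[0,1]$ as $\theta_n$ runs through $[0,1/3]$. The term $[p_n]_+=\max_{0\le b\le1}bp_n$ covers all these values together.

(ii) Taking $v=x^*$ in Lemma 3.2 would require $\gamma>k_2$, the restriction met in [6, Remarks 3.4 and 5.7]. Moving only a fraction $t$ of the way towards $x^*$ removes it, because the gain from (f1) is linear in $t$ and the loss from (f2) is quadratic.

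The theorem specializes to variational inequalities in the usual way.

**Corollary 3.5.** *Let $G:\mathbb E\to\mathbb E$ be $L$-Lipschitz, let $f(x,y)=\langle G(x),y-x\rangle$ be strongly pseudomonotone on $K$, and let $x^*\in K$ satisfy $\langle G(x^*),y-x^*\rangle\ge0$ for all $y\in K$. Suppose that $\lambda_n>0$ satisfies $(T_1)$ and $(T_2)$, and that $0\le\theta_n\le\theta<1/3$. Then, for any $x_{-1},x_0\in\mathbb E$, the sequences*

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_K\big(w_n-\lambda_nG(w_n)\big),\qquad x_{n+1}=P_K\big(w_n-\lambda_nG(y_n)\big)$$

*converge strongly to $x^*$.*

*Proof.* These projections are the minimizers in Algorithm 3.1, whose stopping test plays no part in the proof of Theorem 3.3. Conditions (f1) and (f3) are immediate. Condition (f2) holds with $k_1=k_2=L/2$, because $f(x,z)-f(x,y)-f(y,z)=\langle G(x)-G(y),z-y\rangle$. □

If $G$ is defined and Lipschitz only on $K$, the corollary applies to its extension $G\circ P_K$.

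## 4. An example

Numerical experiments with Algorithm 3.1 are reported in [14, Section 4]. The example below is not needed for the proof. It only justifies the form of (f2).

**Example 4.1.** Let $K$ be the closed unit disc in $\mathbb R^2$ and let $f(x,y)=\langle G(x),y-x\rangle$, where

$$G(x)=x\quad(x\in K),\qquad G(x)=\frac{x}{\|x\|-1}\quad(x\notin K).$$

Then (f1) and (f3) hold, the inequality in (f2) holds for $x,y,z\in K$, and $x^*=0$. Take $\theta_n=1/5$, $\lambda_n=1/(n+1)$, and orthonormal $x_{-1},x_0$. We claim that, for all $n\ge 0$, the points $x_{n-1},x_n$ are linearly independent unit vectors with $\|x_n-x_{n-1}\|\le2\cdot5^{-n}$.

The claim holds for $n=0$. If it holds for $n$, then $\|w_n\|^2=1+\frac6{25}\|x_n-x_{n-1}\|^2$, so

$$0<\|w_n\|-1\le25^{-n}\le\lambda_n .$$

Hence $y_n=P_K(w_n-\lambda_nG(w_n))$ is a nonpositive multiple of $w_n$, the algorithm does not stop, and

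$$x_{n+1}=P_K(w_n-\lambda_ny_n)=w_n/\|w_n\|=P_K(w_n).$$

This unit vector is linearly independent of $x_n$, and $\|x_{n+1}-x_n\|\le\|w_n-x_n\|=\frac15\|x_n-x_{n-1}\|$. The claim follows by induction. In particular $\|x_n-x^*\|=1$ for every $n$.

## 5. Conclusion

The convergence theorem of [14] follows from one estimate for the extragradient step and one contraction inequality for $V_n$. For solvable problems satisfying Assumption 1, with vanishing non-summable step sizes, the same argument allows arbitrary inertial parameters in $[0,\theta]$ with $\theta<1/3$ and yields the rate (3.4). We do not claim that the threshold $1/3$ or the constant in the rate is optimal.
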